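\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumpt}{Assumption}[section]

\newcommand{\Zc}{\mathcal Z}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Fc}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rb}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\title{On consistent estimation of conditional Kendall's tau and conditional copulas: necessary and sufficient conditions on the margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

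\begin{abstract}
We determine which features of a conditional copula can be estimated consistently when the conditional margins are unknown. The covariate has a density bounded above and away from zero on a cube, the margins have densities, and the class of copulas is arbitrary. Consider any assumption that restricts the margins through a family of moduli of continuity in the covariate (in total variation, uniformly or in mean). We prove that it is equivalent to one of three: no dependence on the covariate, continuity, or no assumption at all. In each case, we give a necessary and sufficient condition for estimability.

In the last two cases, a feature of a conditional Kendall's tau curve with values in $(-1,1)$ is estimable if and only if it is continuous, for the uniform and the $L^1$ norm respectively. Here the copula is otherwise unrestricted, except that it is continuous in the covariate in the uniform case. In particular, no estimator is consistent at a point under continuity of the curve alone. Over all copulas, the simplifying assumption has a consistent test exactly when a single modulus dominates the whole family.
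\end{abstract}

\section{Introduction}

Dependence measures based on ranks are popular largely because they ignore the marginal distributions. Kendall's tau is the standard example. For two laws $P$ and $Q$ on $\Rb^2$, set
\begin{equation}
B(P,Q):=\iint \sgn(x_1-x_1')\,\sgn(x_2-x_2')\,P(dx)\,Q(dx').
\label{eq:B}
\end{equation}
If $P$ has continuous margins, its Kendall's tau $B(P,P)$ depends only on its copula~\cite{Nelsen}. The same is true of the law of the sample version, so inference requires nothing more of the margins.

\medskip

Now let a covariate $Z$ be observed together with $X=(X_1,X_2)$. The law $P_z$ of $X$ given $Z=z$ has a conditional copula $C_z$~\cite{Patton} and a conditional Kendall's tau $\tau(z):=B(P_z,P_z)$. One wants to estimate these objects, and to test hypotheses about them. The best known hypothesis is the ``simplifying assumption'' of vine models, which says that $C_z$ does not depend on $z$~\cite{DF17,KS,Nagler}. The usual asymptotic theory requires the conditional margins to be smooth in $z$~\cite{GVO,VOG,PS}.

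Derumigny and Fermanian~\cite{DF} asked whether conditions on the margins could be dropped for a rank-based quantity such as $\tau$. Their Propositions 7 and 8 state that the kernel estimator of $\tau$ is consistent, pointwise and uniformly, when only $\tau$ and the density of $Z$ are continuous. This is not correct as stated. Let $Z,V_1,V_2$ be independent and uniform on $[0,1]$, and let $X_j=V_j+\one\{Z>1/2\}$. Then $\tau\equiv0$. At $z=1/2$, however, half of the pairs straddle the jump and are concordant, so the estimator tends to $1/2$. The proof needs the continuity of $(z,z')\mapsto B(P_z,P_{z'})$, whereas continuity is assumed only along the diagonal. Their question thus remains: could another estimator succeed, and what exactly has to be assumed about the margins?

\medskip

We answer it for a covariate with a density bounded above and away from zero on a cube, and for conditional margins that have densities. The regularity of the margins in $z$ is measured by a modulus of continuity in total variation, either uniformly or in mean. An assumption on the margins is an arbitrary family of admissible moduli.

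Our main result, Theorem~\ref{thm:main}, shows that there are only three such assumptions as far as consistency is concerned. If one modulus dominates the family up to constants, as for the whole H\"older scale, one can learn exactly what one could learn if the margins did not depend on $z$. Otherwise, a family of uniform moduli is worth no more than continuity, and a family of moduli in mean is worth nothing. In each case we characterize the estimable features, for every class of conditional copulas, singular ones included.

We then evaluate the criterion in the last two cases. In the nonparametric model, a feature of the curve $\tau$ is estimable if and only if it is continuous, in the uniform or the $L^1$ norm respectively. The kernel estimator of~\cite{DF} then estimates it by plug-in (Theorem~\ref{thm:tau}). With unrestricted margins, continuity is also the criterion for features of the whole copula within the Gaussian, Student, Clayton and Frank families (Theorem~\ref{thm:family}). With continuous margins, the answer depends on the curvature of the copula: the simplifying assumption cannot be tested within the Frank family, but it can within some other smooth families (Proposition~\ref{prop:curved} and Corollary~\ref{cor:SA}).

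\medskip

The closest earlier work is that of Sutherland~\cite{Suth}, which builds on Shah and Peters~\cite{SP}. It shows that no test of conditional independence has pointwise asymptotic level and is consistent, even for continuous densities. Its alternatives are dependent on only a part of the covariate space, so the construction can also be turned against the simplifying assumption. That is an impossibility result for one hypothesis. Ours is an equivalence for all features and all classes of copulas, and it locates the boundary in terms of the margins. We do not recover the refinements of~\cite{Suth} on bounded or continuous joint densities and on the upper limit of the power.

Topological criteria for consistency go back to Le Cam and Schwartz~\cite{LS} and to Dembo and Peres~\cite{DP}; see~\cite{Boeken} for finite-precision tests. We borrow the selection rule of~\cite{DP}, and from~\cite{SP,Suth,Boeken} the use of fast oscillations in $z$ and of Baire's theorem. Lemma~\ref{lem:cat} adapts Talagrand's characterization of meagre filters~\cite{Tal}.

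Our question differs from that of minimax rates with rough nuisance functions, studied for instance in~\cite{Shen,Kennedy}, where oscillating perturbations also appear. There the least favourable law changes with the sample size. Here an estimator is only asked to converge under each fixed law, at any speed.

\medskip

Section~\ref{sec:def} defines the models and the estimators. Section~\ref{sec:results} states the general criterion and its explicit forms. Section~\ref{sec:appli} applies them to tests, pointwise estimation and confidence intervals. All proofs are in the appendix.

\section{Definition of the models and of the estimators}
\label{sec:def}

We observe an i.i.d. sample $(Z_i,X_i)$, $i=1,\dots,n$, distributed as $(Z,X)$, where $Z\in\Zc:=[0,1]^p$. The following assumption is in force throughout.

\begin{assumpt}
The density of $Z$ takes its values in $[f_{\min},f_{\max}]$, for fixed constants $0<f_{\min}\le1\le f_{\max}$. Given $Z=z$, each $X_j$ has a Lebesgue density $f_j(\cdot|z)$, with cdf $F_j(\cdot|z)$.
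\end{assumpt}

No regularity in $x$ is assumed, and $X$ need not have a joint density. After a fixed increasing diffeomorphism of each coordinate, we may suppose that $X\in[0,1]^2$.

Set $U_j:=F_j(X_j|Z)$. We call the law $H$ of $(Z,U_1,U_2)$ the \emph{structure}; it consists of the law of $Z$ and the conditional copula. We call $f=(f_1,f_2)$ the \emph{margins}. Any structure can be combined with any margins, and $P_{H,f}$ denotes the resulting law of $(Z,X)$. Writing $1$ for the uniform margins, we have $P_{H,1}=H$.

A \emph{model} is any set $\Hc$ of structures. A \emph{feature} is any map $\Psi$ from $\Hc$ to a separable metric space $(E,d)$. Given a class $\Mc$ of margins, $\Psi$ is \emph{estimable over $\Mc$} if some sequence of estimators tends to $\Psi(H)$ in probability under $P_{H,f}$, for every $H\in\Hc$ and $f\in\Mc$. A consistent test is a consistent estimator of a feature with values in $\{0,1\}$.

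\medskip

To describe classes of margins, put
\[
|f-g|(z):=\sum_{j=1}^2\int_0^1|f_j(x|z)-g_j(x|z)|\,dx\ \le 4 .
\]
For $q\in\{1,\infty\}$, let $\|f-g\|_q$ be the norm of this function in $L^q(\Zc,dz)$. Let $\Mc_1$ be the class of all margins, $\Mc_\infty$ the class of those that are continuous in $z$ for the $L^1(dx)$ distance, and $\Mc_0$ the class of those that do not depend on $z$. Set
\[
w_q(f,\delta):=\sup_{|t|_\infty\le\delta}\big\|f(\cdot|\cdot+t)-f\big\|_q ,
\]
where the norm is taken over $\Zc\cap(\Zc-t)$. A \emph{modulus} is a continuous, concave, nondecreasing function on $[0,1]$ that vanishes exactly at $0$. For a nonempty set $\Omega$ of moduli, define
\[
\Mc_q(\Omega):=\big\{f\in\Mc_q:\ w_q(f,\delta)=O(\omega(\delta))\text{ as }\delta\to0,\text{ for some }\omega\in\Omega\big\}.
\]
This class always contains the margins that are Lipschitz in $z$.

We say that $\Omega$ is \emph{bounded} if there is a modulus $\omega_0$ such that $\omega=O(\omega_0)$ for every $\omega\in\Omega$. The set of all H\"older moduli is bounded: take $\omega_0(\delta)=\sum_{k\ge1}2^{-k}\delta^{1/k}$. With $q=1$, it also covers margins with jumps along hyperplanes. The set of all moduli is unbounded, and for this set $\Mc_q(\Omega)=\Mc_q$.

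\medskip

For two laws on a Euclidean space, let $D(P,Q):=\sup_R|P(R)-Q(R)|$, where $R$ ranges over boxes, that is, products of intervals. For a set $A$ of structures and $\eta\ge0$, define
\[
S_{q,\eta}(A):=\{P_{H,g}:\ H\in A,\ g\in\Mc_1,\ \|g-1\|_q\le\eta\},
\]
and let $[A]_{q,\eta}$ be the set of structures at $D$-distance zero from $S_{q,\eta}(A)$. These are the structures that can be mistaken for members of $A$ when the margins are known only up to an error $\eta$. For $\eta=0$ we get the ordinary closure of $A$. Our criteria are the following.
\begin{itemize}
\item[$(B_q)$] For every $\eps>0$, the model $\Hc$ is a countable union of sets $A_j$ such that, for some numbers $\eta_j>0$,
\[
\diam\Psi\big(\Hc\cap[A_j]_{q,\eta_j}\big)\le\eps\qquad\text{for all }j.
\]
\item[$(B_0)$] The same holds with $\eta_j=0$ for all $j$.
\end{itemize}
Clearly $(B_1)\Rightarrow(B_\infty)\Rightarrow(B_0)$. Condition $(B_0)$ is the classical covering condition for the first Baire class. It holds when $\Psi$ is the pointwise limit of $D$-continuous maps $\Psi_k$. Indeed, one can use the closed sets $\{H:\ d(\Psi_k(H),y)\le\eps/2\text{ for all }k\ge N\}$, with $N\ge1$ and $y$ in a countable dense subset of $E$.

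\medskip

Finally, let $\hat P_z$ be the empirical law of those $X_i$ for which $|Z_i-z|_\infty\le h$ (an arbitrary law if there are none), and let $\hat F_{1,z},\hat F_{2,z}$ be its marginal cdfs. Set
\[
\hat\tau(z):=B(\hat P_z,\hat P_z),\qquad
\hat C_z(u_1,u_2):=\hat P_z\big\{x:\ \hat F_{1,z}(x_1)\le u_1,\ \hat F_{2,z}(x_2)\le u_2\big\}.
\]
Thus $\hat\tau$ is the estimator $\hat\tau^{(2)}$ of~\cite{DF} with the uniform kernel. We always take $h=h_n\to0$ with $nh^{2p}/\log n\to\infty$.

\section{Theoretical results}
\label{sec:results}

\subsection{Three regimes for the margins}

\begin{thm}[Necessary and sufficient conditions]
\label{thm:main}
Let $\Psi$ be a feature on an arbitrary model $\Hc$, let $q\in\{1,\infty\}$, and let $\Omega$ be a nonempty set of moduli.
\begin{enumerate}
\item[(i)] If $\Omega$ is bounded, the following are equivalent: $\Psi$ is estimable over $\Mc_q(\Omega)$; $\Psi$ is estimable over $\Mc_0$; $(B_0)$ holds.
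\item[(ii)] If $\Omega$ is unbounded, the following are equivalent: $\Psi$ is estimable over $\Mc_q(\Omega)$; $\Psi$ is estimable over $\Mc_q$; $(B_q)$ holds.
\end{enumerate}
In both cases, an estimable feature has an almost surely consistent estimator.
\end{thm}

The proof is given in~\ref{app:nec} and~\ref{app:suf}. The three regimes are distinct, by Corollaries~\ref{cor:SA} and~\ref{cor:point} below. The estimator built in the proof is a theoretical device, and no rate is claimed.

The reason for (ii) is that pointwise convergence over an unbounded class of margins forces uniform accuracy over a small ball of margins. Inside such a ball, the margins can oscillate in $z$ at any frequency, and they can thereby make one copula look like another.

Say that $H$ \emph{imitates} the sequence $(H_k)$ in $L^q$ if, for every $\eta>0$, we have $H_k\in[\{H\}]_{q,\eta}$ for all large $k$. If these structures belong to $\Hc$, the definition of $(B_q)$ immediately gives
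\begin{equation}
(B_q)\ \text{ and }\ H\text{ imitates }(H_k)\text{ in }L^q\quad\Longrightarrow\quad\Psi(H_k)\to\Psi(H).
\label{eq:cont}
\end{equation}
There is a counterpart for tests with a positive level. We write $P^n\psi_n$ for the expectation of a statistic $\psi_n$ under a sample of size $n$ from $P$.

\begin{prop}[Asymptotic power]
\label{prop:power}
Let $\Omega$ be unbounded, and let $H$ imitate $(H_k)$ in $L^q$. For any statistics $\psi_n$ with values in $[0,1]$,
\[
\limsup_{k\to\infty}\ \inf_{f\in\Mc_q(\Omega)}\ \liminf_{n\to\infty}P^n_{H_k,f}\,\psi_n
\ \le\ \sup_{f\in\Mc_q(\Omega)}\ \limsup_{n\to\infty}P^n_{H,f}\,\psi_n .
\]
\end{prop}

This is proved in~\ref{app:nec}.

\subsection{Features of conditional Kendall's tau}

We first record what the kernel estimators do achieve. Copulas are compared in the uniform norm.

\begin{prop}[Consistency of the kernel estimators]
\label{prop:kernel}
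Under every law $P_{H,f}$, almost surely,
\[
\int_{\Zc}\big(|\hat\tau(z)-\tau(z)|+\|\hat C_z-C_z\|_\infty\big)\,dz\to0 .
\]
If $f\in\Mc_\infty$ and $z\mapsto C_z$ is continuous, the integrand tends to zero uniformly in $z$, almost surely.
\end{prop}

The next theorem says that no other procedure can learn more about $\tau$.

\begin{thm}[Estimable features of $\tau$]
\label{thm:tau}
Let $\Omega$ be unbounded, and let $\Tc$ be any set of measurable functions from $\Zc$ to $(-1,1)$. Let $\Hc$ consist of all structures whose conditional Kendall's tau belongs to $\Tc$. If $q=\infty$, assume that the members of $\Tc$ are continuous, and keep only the structures for which $z\mapsto C_z$ is continuous.

Then a feature $\Psi(\tau)$ is estimable over $\Mc_q(\Omega)$ if and only if $\Psi:\Tc\to E$ is continuous for the $L^q$ norm. In that case $\Psi(\tilde\tau)$ is almost surely consistent, where $\tilde\tau\in\Tc$ minimizes $\|\tilde\tau-\hat\tau\|_q$ up to $1/n$.

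Continuity remains necessary if $Z$ is known to be uniform and $(Z,X)$ to have a density. For $q=1$, it remains necessary if the conditional copulas are also known to be Gaussian.
\end{thm}

Both results are proved in~\ref{app:tau}. The set $\Tc$ may consist of polynomials, or of constants. Smoothness of $\tau$ therefore cannot replace regularity of the margins.

\subsection{Features of the conditional copula}

For a copula $C$ and a pair $g$ of densities on $[0,1]$, let $C\circ g$ be the law with copula $C$ and marginal densities $g$. We consider sets $\Kc$ of copulas with the following property.

\begin{assumpt}
\label{ass:dom}
For every $C\in\Kc$ and $\eta\in(0,1)$, there are a neighbourhood $V$ of $C$ in $\Kc$ and a pair of densities $g$ such that $(1-\eta)\,C'\circ g\le C''$, as measures, for all $C',C''\in V$.
\end{assumpt}

We check in~\ref{app:families} that this holds for the following sets:
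\begin{itemize}
\item the Gaussian copulas, and the Student copulas with given degrees of freedom, with correlation in $(-1,1)$;
\item the Clayton copulas with positive parameter, and the Frank copulas;
\item any set of copulas whose densities are equicontinuous and uniformly bounded away from zero.
\end{itemize}

\begin{thm}[Unrestricted margins]
\label{thm:family}
Let $\Omega$ be unbounded, let $\Kc$ satisfy Assumption~\ref{ass:dom}, and let $\Fc$ be any set of measurable maps from $\Zc$ to $\Kc$. On the model of all structures whose conditional copula is in $\Fc$, a feature $\Psi:\Fc\to E$ is estimable over $\Mc_1(\Omega)$ if and only if it is continuous for the distance $\int\|C_z-C_z'\|_\infty\,dz$.
\end{thm}

This is proved in~\ref{app:tau}. In particular, two hypotheses about such a conditional copula can be told apart consistently if and only if neither meets the closure of the other.

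One might expect the same statement for continuous margins, with the uniform distance. It is false. Take a smooth function $\phi$ on $[0,1]$ with $\phi(0)=\phi(1)=0$ and $|\phi'|\le1/2$, and two interior points $a,b$ such that
\[
\phi(a)>0,\quad\phi(b)>0,\qquad\phi'(a)=\phi'(b)=0,\qquad\phi(a)\phi''(a)<-2,\quad\phi(b)\phi''(b)>2 .
\]
Such a $\phi$ is obtained by slightly rounding the corners of an M-shaped piecewise linear function. Consider the copulas
\begin{equation}
C^\theta(u,v):=uv+\theta\,\phi(u)\phi(v),\qquad\theta\in[1/2,1].
\label{eq:curved}
\end{equation}
Their densities are smooth and at least $3/4$, so they satisfy Assumption~\ref{ass:dom}.

\begin{prop}[A family for which continuity of the margins is enough]
\label{prop:curved}
Suppose that all conditional copulas in $\Hc$ take their values in the family~\eqref{eq:curved}. Then a feature is estimable over $\Mc_\infty$ if and only if it is estimable over $\Mc_0$.
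\end{prop}

The proof is in~\ref{app:curved}. The function $C^\theta$ is concave near $(a,a)$ and convex near $(b,b)$. Small oscillations of the margins therefore bias $\theta$ downwards at the first point and upwards at the second, and the two readings bracket the truth. We have not determined which features of a Gaussian conditional copula are estimable over $\Mc_\infty$.

\section{Applications}
\label{sec:appli}

The four corollaries below are proved in~\ref{app:cor}.

\begin{cor}[Simplifying assumption]
\label{cor:SA}
On the model of all structures, the simplifying assumption has a consistent test over $\Mc_q(\Omega)$ if and only if $\Omega$ is bounded.

If $\Omega$ is unbounded and a test has pointwise asymptotic level $\alpha$, then for every $\eps>0$ there is a fixed alternative under which the lower limit of its power is at most $\alpha+\eps$. For $q=1$, this holds even if the copulas are known to lie in a given set with at least two elements. For $q=\infty$, it holds even if they are known to be Frank copulas, independence included.

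Within the family~\eqref{eq:curved}, a consistent test over $\Mc_\infty$ does exist.
\end{cor}

Thus H\"older margins of unknown exponent suffice, in any dimension and with no condition on the copulas. With unrestricted margins, the obstruction extends to every hypothesis.

\begin{cor}[No property can be tested]
\label{cor:none}
Let $\Omega$ be unbounded, let $\Kc$ be any set of copulas, and let the conditional copula range over all measurable maps from $\Zc$ to $\Kc$. If a property of the conditional copula has a consistent test over $\Mc_1(\Omega)$, then it holds for all these maps or for none.
\end{cor}

We now return to the question raised by~\cite{DF}.

\begin{cor}[Estimation at a point]
\label{cor:point}
Fix $z_0\in\Zc$, and consider all structures for which $z\mapsto C_z$ is continuous. Then $\tau(z_0)$ is estimable over $\Mc_q(\Omega)$ if and only if $\Omega$ is bounded or $q=\infty$. If $\Omega$ is unbounded and $q=1$, neither $\tau(z_0)$ nor $\sup\tau-\inf\tau$ is estimable, even when $Z$ is uniform, the copulas are Gaussian and $\tau$ is a polynomial.
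\end{cor}

The range $\sup\tau-\inf\tau$ is one of the measures of non-simplifyingness in~\cite{Der}. By Proposition~\ref{prop:kernel}, its plug-in estimator is consistent when both the copula and the margins are continuous in $z$.

Under the simplifying assumption, the common value of $\tau$ is estimable with no condition on the margins, again by Proposition~\ref{prop:kernel}. Its accuracy is another matter.

\begin{cor}[Confidence intervals]
\label{cor:CI}
Consider all structures that satisfy the simplifying assumption, and let $0<\alpha<1/2$. The following are equivalent:
\begin{enumerate}
\item[(a)] there are intervals for $\tau$ such that, under each law with margins in $\Mc_q(\Omega)$, their length tends to zero in probability and the lower limit of their coverage is at least $1-\alpha$;
\item[(b)] $\Omega$ is bounded.
\end{enumerate}
\end{cor}

\begin{thebibliography}{99}
\bibitem{Boeken} P. Boeken, E. Skapinakis, K. Genin, J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. Preprint, 2026.
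\bibitem{DP} A. Dembo, Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22 (1994), 106--117.
\bibitem{Der} A. Derumigny. Measures of non-simplifyingness for conditional copulas and vines. arXiv:2504.07704.
\bibitem{DF17} A. Derumigny, J.-D. Fermanian. About tests of the ``simplifying'' assumption for conditional copulas. \emph{Depend. Model.} 5 (2017), 154--197.
\bibitem{DF} A. Derumigny, J.-D. Fermanian. On kernel-based estimation of conditional Kendall's tau: finite-distance bounds and asymptotic behavior. arXiv:1810.06234.
\bibitem{DGL} L. Devroye, L. Gy\"orfi, G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{GVO} I. Gijbels, N. Veraverbeke, M. Omelka. Conditional copulas, association measures and their applications. \emph{Comput. Statist. Data Anal.} 55 (2011), 1919--1932.
\bibitem{Kennedy} E. H. Kennedy, S. Balakrishnan, J. M. Robins, L. Wasserman. Minimax rates for heterogeneous causal effect estimation. arXiv:2203.00837.
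\bibitem{KS} M. S. Kurz, F. Spanhel. Testing the simplifying assumption in high-dimensional vine copulas. arXiv:1706.02338.
\bibitem{LS} L. Le Cam, L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} 31 (1960), 140--150.
\bibitem{Nagler} T. Nagler. Simplified vine copula models: state of science and affairs. arXiv:2410.16806.
\bibitem{Nelsen} R. B. Nelsen. \emph{An Introduction to Copulas}, 2nd ed. Springer, 2006.
\bibitem{Patton} A. J. Patton. Modelling asymmetric exchange rate dependence. \emph{Internat. Econom. Rev.} 47 (2006), 527--556.
\bibitem{PS} F. Portier, J. Segers. On the weak convergence of the empirical conditional copula under a simplifying assumption. \emph{J. Multivariate Anal.} 166 (2018), 160--181.
\bibitem{SP} R. D. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48 (2020), 1514--1538.
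\bibitem{Shen} Y. Shen, C. Gao, D. Witten, F. Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48 (2020), 3589--3618.
\bibitem{Suth} D. J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
\bibitem{Tal} M. Talagrand. Compacts de fonctions mesurables et filtres non mesurables. \emph{Studia Math.} 67 (1980), 13--43.
\bibitem{VOG} N. Veraverbeke, M. Omelka, I. Gijbels. Estimation of a conditional copula and association measures. \emph{Scand. J. Stat.} 38 (2011), 766--780.
\end{thebibliography}

\appendix
\section{Proofs}

We use two classical facts. The first is P\'olya's theorem: if the one-dimensional marginals of $P$ have no atoms, then $P_k\to P$ weakly if and only if $D(P_k,P)\to0$. The second is the Vapnik--Chervonenkis inequality for boxes~\cite[Chapters 12--13]{DGL}. For the empirical law $P_n$ of a sample from any law $P$ on $\Rb^r$, it reads
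\begin{equation}
\PP\big(D(P_n,P)>t\big)\le8(n+1)^{2r}e^{-nt^2/32}.
\label{eq:VC}
\end{equation}
By the Borel--Cantelli lemma, $D(P_n,P)=O(\sqrt{\log n/n})$ almost surely.

We also need three elementary inequalities. For fixed $x'$, the integrand in~\eqref{eq:B} is a signed sum of four indicators of boxes. Hence
\begin{equation}
|B(P,P)-B(Q,Q)|\le8D(P,Q).
\label{eq:lipB}
\end{equation}
Since copulas have uniform marginals,
\begin{equation}
D(P_{H,f},P_{H,f'})\le f_{\max}\|f-f'\|_1 .
\label{eq:lipf}
\end{equation}
Last, for a box $W\subset\Zc$, let $P_W$ and $\hat P_W$ be the true and the empirical law of $X$ given $Z\in W$. If $W$ contains a sample point, comparing the two ratios gives
\begin{equation}
D(\hat P_W,P_W)\le 2D(P_n,P)\big/\PP(Z\in W).
\label{eq:cond}
\end{equation}

\subsection{Proof of necessity in Theorem~\ref{thm:main} and of Proposition~\ref{prop:power}}
\label{app:nec}

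\begin{lemma}
\label{lem:key}
Let $\psi_n$ be statistics with values in $[0,1]$, let $\alpha\ge0$ and let $\eps>0$. Let $\Omega$ be unbounded and put $\Mc=\Mc_q(\Omega)$. There are countably many sets $A_j$ of structures, and numbers $\eta_j>0$, such that:
\begin{enumerate}
\item[(a)] every $H$ with $\sup_{f\in\Mc}\limsup_nP^n_{H,f}\psi_n\le\alpha$ belongs to some $A_j$;
\item[(b)] every $H'\in[A_j]_{q,\eta_j}$ satisfies $\inf_{f\in\Mc}\liminf_nP^n_{H',f}\psi_n\le\alpha+\eps$.
\end{enumerate}
The same holds for $\Mc=\Mc_0$, with $\eta_j=0$.
\end{lemma}

Admit this lemma for the moment. Let $T_n$ be a consistent estimator of $\Psi$ over $\Mc$, and let $\eps<1/2$. For each $y$ in a countable dense subset of $E$, apply the lemma to $\psi_n=\min\{1,d(T_n,y)\}$ with $\alpha=\eps$. For $H\in\Hc$ and $f\in\Mc$, we have $P^n_{H,f}\psi_n\to\min\{1,d(\Psi(H),y)\}$. By (a), the sets obtained for all the $y$ together cover $\Hc$. By (b), $\Psi$ stays within $2\eps$ of the corresponding $y$ on each set $\Hc\cap[A_j]_{q,\eta_j}$. Thus estimability over $\Mc_q(\Omega)$ implies $(B_q)$ when $\Omega$ is unbounded, and estimability over $\Mc_0$ implies $(B_0)$.

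For Proposition~\ref{prop:power}, let $\alpha$ be the right-hand side of the inequality. Then $H\in A_j$ for some $j$, so $H_k\in[A_j]_{q,\eta_j}$ for large $k$. Apply (b) and let $\eps\to0$. \hfill$\Box$

\medskip

The proof of Lemma~\ref{lem:key} rests on two further lemmas. The first uses the unknown margins to smooth an arbitrary measurable statistic. This is why singular copulas cause no difficulty.

Let $\xi_{j,l}$, for $j=1,2$ and $l\ge0$, be independent and uniform on $[0,1]$. Set
\[
\Gamma_j(x):=e^{-1}\sum_{l\ge0}\xi_{j,l}\,x^l/l!\,,\qquad x\in[0,1].
\]
Almost surely, $\Gamma_j$ is a smooth map from $[0,1]$ into itself with a positive derivative. If $(Z,X)\sim P_{H,f}$, the vector $(Z,\Gamma_1(X_1),\Gamma_2(X_2))$ has the same structure $H$ and new margins, which we denote by $\Gamma f$. Injective maps preserve total variation distances, so $f\mapsto\Gamma f$ sends each of $\Mc_0$ and $\Mc_q(\Omega)$ into itself. Define
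\[
\gamma_n(P_{H,f}):=\EE\big[P^n_{H,\Gamma f}\,\psi_n\big],
\]
where the expectation is over $\Gamma$. The law of $\Gamma$ does not depend on $n$.

\begin{lemma}
\label{lem:smooth}
For each $n$, the map $\gamma_n$ is weakly continuous on the set of all laws $P_{H,f}$.
\end{lemma}

\noindent\emph{Proof.} We have $\gamma_n(P)=P^n\tilde\psi$, where
\[
\tilde\psi(\mathbf z,\mathbf x):=\EE\,\psi_n\big((z_i,\Gamma_1(x_{i,1}),\Gamma_2(x_{i,2}))_{i\le n}\big).
\]
Suppose that $x_{1,j},\dots,x_{n,j}$ are distinct, and condition on $(\xi_{j,l})_{l\ge n}$. The vector $(\Gamma_j(x_{i,j}))_{i\le n}$ is then an affine function of $(\xi_{j,l})_{l<n}$. Its matrix is a Vandermonde matrix with rescaled columns, so it is invertible. The vector is therefore uniform on a nondegenerate parallelepiped that moves continuously with $\mathbf x$, and its law is continuous in total variation. By dominated convergence, $\tilde\psi(\mathbf z,\cdot)$ is continuous outside the closed set $T$ of the $\mathbf x$ with a tie in some coordinate. This holds for every $\mathbf z$.

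Let $P_k\to P$ weakly, all these laws being of the form $P_{H,f}$, and let $\eps>0$. Then $P_k^n\to P^n$ weakly, and $P^n(T)=0$. Choose a continuous function $\chi(\mathbf x)$ with values in $[0,1]$ that vanishes near $T$ and satisfies $P^n(1-\chi)<\eps$. The same bound holds under $P_k^n$ for large $k$.

The map $\mathbf z\mapsto\chi\,\tilde\psi(\mathbf z,\cdot)$ is bounded and measurable, with values in the separable Banach space $C([0,1]^{2n})$. Hence there is a jointly continuous function $\psi^*$ such that
\[
\int\sup_{\mathbf x}|\chi\tilde\psi-\psi^*|\,d\mathbf z<\eps f_{\max}^{-n}.
\]
Replacing $\tilde\psi$ by $\psi^*$ thus changes the expectation by at most $2\eps$, under $P^n$ and under $P_k^n$ for large $k$. Since $P_k^n\psi^*\to P^n\psi^*$, the lemma follows. \hfill$\Box$

\medskip

The space $(\Mc_q,\|\cdot\|_q)$ is complete and separable. Call $f$ \emph{regular} if $f_1$ and $f_2$ are positive Lipschitz functions of $(x,z)$. By mollification, regular margins are dense in $\Mc_q$.

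\begin{lemma}
\label{lem:cat}
If $\Omega$ is unbounded, $\Mc_q(\Omega)$ cannot be covered by countably many closed nowhere dense subsets of $\Mc_q$.
\end{lemma}

\noindent\emph{Proof.} Let $O_1\supset O_2\supset\cdots$ be open and dense. We must find a point of $\Mc_q(\Omega)$ in their intersection. We construct regular margins $f^J$, indexed by the finite sets $J$ of positive integers, and positive numbers $\eps_k,\delta_k$.

Start with $f^\emptyset=1$, $\eps_1=1/4$ and $\delta_0=1$. At step $k$, for each $J\subset\{1,\dots,k-1\}$, choose regular margins $f^{J\cup\{k\}}\in O_k$ within distance $\eps_k$ of $f^J$. There are finitely many such $J$. We can therefore choose:
\begin{itemize}
\item $\eps_{k+1}\le\eps_k/4$ such that the closed balls of radius $2\eps_{k+1}$ around all the $f^{J\cup\{k\}}$ lie in $O_k$;
\item $\delta_k\le\delta_{k-1}/2$ such that all the differences $f^{J\cup\{k\}}-f^J$ are Lipschitz in $z$, for the $L^1(dx)$ norm, with constant $2\eps_k/\delta_k$.
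\end{itemize}

For an infinite set $J$, let $f^J:=\lim_kf^{J\cap[1,k]}$. If $k\in J$, then $f^J$ is within $\sum_{l>k}\eps_l\le2\eps_{k+1}$ of $f^{J\cap[1,k]}$, so $f^J\in O_k$. As the sets $O_k$ decrease, $f^J$ belongs to all of them. Summing the increments and using $\eps_k\le4^{-k}$, we get
\begin{equation}
w_q(f^J,\delta)\le2\sum_{k\in J}4^{-k}\min(1,\delta/\delta_k).
\label{eq:wJ}
\end{equation}

It remains to choose $J$. Suppose that every $\omega\in\Omega$ satisfied $\omega(\delta_k)<2^{-k}$ for all large $k$. Consider the modulus $\omega_0(\delta):=\sum_{k\ge1}2^{-k}\min(1,\delta/\delta_{k+1})$. For $\delta\in[\delta_{k+1},\delta_k]$ and large $k$, we would have $\omega(\delta)<2^{-k}\le\omega_0(\delta)$. Then $\Omega$ would be bounded, which is excluded.

Hence the set $J:=\{k:\ \omega(\delta_k)\ge2^{-k}\}$ is infinite for some $\omega\in\Omega$. By monotonicity and concavity, $\omega(\delta)\ge2^{-k}\min(1,\delta/\delta_k)$ for all $k\in J$. Then~\eqref{eq:wJ} gives $w_q(f^J,\cdot)\le2\omega$. \hfill$\Box$

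\medskip

\noindent\emph{Proof of Lemma~\ref{lem:key}.} Let $\Omega$ be unbounded, and fix a countable set of regular margins that is dense in $\Mc_q$. For $f^0$ in this set, $N\ge1$ and a rational $\eta>0$, let $A(f^0,N,\eta)$ be the set of structures $H$ such that
\begin{equation}
\gamma_n(P_{H,f})\le\alpha+\eps\qquad\text{for all }n\ge N\text{ and all }f\in\Mc_1\text{ with }\|f-f^0\|_q\le\eta .
\label{eq:A}
\end{equation}
We show that these sets, with the radii $\eta$, have the two required properties.

(a) Take $H$ as in (a). By Fatou's lemma, $\limsup_n\gamma_n(P_{H,f})\le\alpha$ for every $f\in\Mc_q(\Omega)$. The sets
\[
E_N:=\{f\in\Mc_q:\ \gamma_n(P_{H,f})\le\alpha+\eps\text{ for all }n\ge N\}
\]
therefore cover $\Mc_q(\Omega)$. They are closed, by~\eqref{eq:lipf} and Lemma~\ref{lem:smooth}. By Lemma~\ref{lem:cat}, some $E_N$ contains a closed ball of $\Mc_q$ whose centre $f^0$ is in our countable set and whose radius $2\eta$ is rational. For $q=1$ this proves~\eqref{eq:A}.

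For $q=\infty$, take any measurable $f$ with $\|f-f^0\|_\infty\le\eta$. Average it in $z$ over the windows $\{z'\in\Zc:\ |z'-z|_\infty\le1/k\}$. The averaged margins are continuous in $z$, lie within $2\eta$ of $f^0$ for large $k$, and converge to $f$ for $\|\cdot\|_1$. So~\eqref{eq:A} follows again from~\eqref{eq:lipf} and Lemma~\ref{lem:smooth}.

(b) Let $P_{H_k,g_k}\to H'$, with $H_k\in A(f^0,N,\eta)$ and $\|g_k-1\|_q\le\eta$. Apply the continuous map
\[
(z,u_1,u_2)\mapsto\big(z,\,(F_1^0)^{-1}(u_1|z),\,(F_2^0)^{-1}(u_2|z)\big).
\]
It sends $H'$ to $P_{H',f^0}$. It sends $P_{H_k,g_k}$ to a law $P_{H_k,f_k}$, and $|f_k-f^0|=|g_k-1|$ by the invariance of total variation. Hence $P_{H_k,f_k}\to P_{H',f^0}$ weakly, and $\|f_k-f^0\|_q\le\eta$.

By~\eqref{eq:A} and Lemma~\ref{lem:smooth}, $\gamma_n(P_{H',f^0})\le\alpha+\eps$ for every $n\ge N$. Fatou's lemma gives
\[
\EE\big[\liminf_nP^n_{H',\Gamma f^0}\,\psi_n\big]\le\alpha+\eps .
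\]
Since $\Gamma f^0\in\Mc_q(\Omega)$, this proves (b).

For $\Mc=\Mc_0$, take $A_N:=\{H:\ \gamma_n(H)\le\alpha+\eps\text{ for all }n\ge N\}$. These sets are closed by Lemma~\ref{lem:smooth}. The same two applications of Fatou's lemma, with $f=f^0=1$, give (a) and (b). \hfill$\Box$

\subsection{Proof of sufficiency in Theorem~\ref{thm:main}}
\label{app:suf}

We build an almost surely consistent estimator over $\Mc_q(\Omega)$ under $(B_0)$ when $\Omega$ is bounded, and over $\Mc_q$ under $(B_q)$. Since $\Mc_0\subset\Mc_q(\Omega)\subset\Mc_q$, this completes the proof of the theorem.

\medskip

\noindent\emph{Step 1: pseudo-observations.} Let $m=\lceil\log n\rceil$, and cut $\Zc$ into $m^p$ equal cubes. Let $\bar f(\cdot|z)$ be the pair of marginal densities of $X$ given that $Z$ lies in the cube containing $z$. We have $\|\bar f-f\|_\infty\le w_\infty(f,1/m)$ for $f\in\Mc_\infty$. For every $f$,
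\begin{equation}
\|\bar f-f\|_1\le\frac{f_{\max}}{f_{\min}}\,m^p\int_{|t|_\infty\le1/m}\|f(\cdot|\cdot+t)-f\|_1\,dt\le2^p\,\frac{f_{\max}}{f_{\min}}\,w_1(f,1/m).
\label{eq:fbar}
\end{equation}

Using the first half of the sample, we define estimators $\hat F_j$ below. Let $H_n$ be the empirical law of $(Z_i,\hat F_1(X_{i,1}|Z_i),\hat F_2(X_{i,2}|Z_i))$ over the second half. Let $H_n^*$ be the law of one of these vectors given the first half. By~\eqref{eq:VC} and the Borel--Cantelli lemma, almost surely $D(H_n,H_n^*)\le n^{-1/3}$ for large $n$.

\emph{Bounded case.} Let $\hat F_j(\cdot|z)$ be the empirical cdf of $X_j$ in the cube containing $z$. By~\eqref{eq:cond}, almost surely and uniformly in $z$,
\[
e(z):=\max_j\sup_x|\hat F_j(x|z)-F_j(x|z)|\le|\bar f-f|(z)+O\big(m^p\sqrt{\log n/n}\big).
\]
Each pseudo-observation is within $e(Z)$ of $U_j$, which is uniform given $Z$. Hence $D(H_n^*,H)\le8f_{\max}\int e(z)\,dz$. Moreover $w_1(f,\cdot)\le w_q(f,\cdot)=O(\omega_0)$. Put $r_n:=\omega_0(1/m)^{1/2}+n^{-1/4}$. By~\eqref{eq:fbar}, almost surely
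\begin{equation}
D(H_n,H)\le r_n\quad\text{for large }n.
\label{eq:rate}
\end{equation}

\emph{Case of $\Mc_q$.} Cut $[0,1]$ into $m$ equal intervals. For $z$ in a cube $W$ and $x$ in an interval $I$, set
\[
\hat f_j(x|z):=m\,\frac{1+\#\{i:\ Z_i\in W,\ X_{i,j}\in I\}}{m+\#\{i:\ Z_i\in W\}},
\]
and let $\hat F_j$ be the corresponding cdf. Let $L_m$ be the operator that averages a function of $x$ over each interval. By~\eqref{eq:cond}, almost surely $\|\hat f-L_m\bar f\|_\infty=O(m^{p+1}\sqrt{\log n/n})$.

The operators $L_m$ are contractions of $L^1[0,1]$ and converge strongly to the identity. Thus $\|L_m\bar f-L_mf\|_q\le\|\bar f-f\|_q\to0$. Also $\|L_mf-f\|_q\to0$: by dominated convergence if $q=1$, and because $\{f(\cdot|z):\ z\in\Zc\}$ is compact if $q=\infty$. Therefore $\|\hat f-f\|_q\to0$ almost surely.

Each $\hat F_j(\cdot|z)$ is a piecewise linear increasing bijection of $[0,1]$ that carries $\hat f_j$ to the uniform density. It follows that $H_n^*=P_{H,g_n}$, with $|g_n-1|=|f-\hat f|$. Put $r_n:=n^{-1/4}$. Using~\eqref{eq:lipf}, we obtain almost surely
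\begin{equation}
D(H_n,H)\to0,\qquad D\big(H_n,S_{q,\eta}(\{H\})\big)\le r_n\quad\text{for large }n,
\label{eq:P}
\end{equation}
for every $\eta>0$. In the bounded case,~\eqref{eq:rate} says that~\eqref{eq:P} holds with $\eta=0$. In both cases $r_n\to0$.

\medskip

\noindent\emph{Step 2: selection.} For each $l\ge1$, take nonempty sets $A_{l,j}$ and radii $\eta_{l,j}$ from the criterion with $\eps=1/l$. Pick $y_{l,j}\in\Psi(A_{l,j})$, and write $S_{l,j}:=S_{q,\eta_{l,j}}(A_{l,j})$. Let $Y_{n,l}:=y_{l,j}$ for the first $j$ such that $D(H_n,S_{l,j})\le r_n$, with $j=1$ if there is none. This is measurable, because $S_{l,j}$ is separable for $D$.

Suppose that $H\in A_{l,j_0}$. By~\eqref{eq:P}, the index $j_0$ passes the test for large $n$. Consider an index $j<j_0$ with $H\notin[A_{l,j}]_{q,\eta_{l,j}}$. Then $D(H,S_{l,j})>0$, so $j$ fails the test for large $n$. The selected index thus eventually satisfies $H\in[A_{l,j}]_{q,\eta_{l,j}}$. Consequently, almost surely and for every $l$,
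\[
d(Y_{n,l},\Psi(H))\le1/l\quad\text{for large }n .
\]
As in Lepski's method, let $\hat l$ be the largest $l\le n$ such that $d(Y_{n,l'},Y_{n,l''})\le1/l'+1/l''$ for all $l',l''\le l$. For any fixed $l$, we eventually have $\hat l\ge l$, and then $d(Y_{n,\hat l},\Psi(H))\le3/l$. Hence $Y_{n,\hat l}\to\Psi(H)$ almost surely. \hfill$\Box$

\subsection{Structures that imitate one another}
\label{app:imit}

In this subsection, $Z$ is uniform under all structures, and $I_1,\dots,I_m$ are the consecutive intervals of length $1/m$ in $[0,1]$. We write $\Pi$ for the independence copula.

\begin{lemma}
\label{lem:mix}
Let $H$ have conditional copula $C_z$. Let $g^1,\dots,g^L$ be margins, and let $\pi_1,\dots,\pi_L$ be nonnegative measurable functions on $\Zc$ with sum $1$. The law with conditional distributions $\sum_l\pi_l(z)\,C_z\circ g^l(\cdot|z)$ is a weak limit of laws $P_{H,g_N}$ such that
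\[
\|g_N-1\|_\infty\le\max_l\|g^l-1\|_\infty,\qquad\|g_N-1\|_1\to\int\sum_l\pi_l\,|g^l-1|\,dz .
\]
\end{lemma}

\noindent\emph{Proof.} Put $s_l=\pi_1+\dots+\pi_l$ and $s_0=0$. Let $\{Nz_1\}$ denote the fractional part of $Nz_1$. Let $g_N=g^l$ on the set where $\{Nz_1\}\in[s_{l-1}(z),s_l(z))$.

For every integrable $\varphi\ge0$ and every measurable $s:\Zc\to[0,1]$,
\[
\int\varphi(z)\,\one\big\{\{Nz_1\}<s(z)\big\}\,dz\to\int\varphi(z)s(z)\,dz .
\]
For constant $s$, this is the Riemann--Lebesgue lemma for periodic functions. It extends to simple functions, and then to all $s$ by uniform approximation from above and below. Apply it with $\varphi(z)$ equal to the integral of a nonnegative continuous test function under $C_z\circ g^l(\cdot|z)$, and then with $\varphi=|g^l-1|$. \hfill$\Box$

\begin{lemma}
\label{lem:imit}
Let $H$ and $H_k$ have conditional copulas $C_z$ and $C^k_z$.
\begin{enumerate}
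\item[(i)] If the measure of $\{z:\ C_z^k\ne C_z\}$ tends to zero, then $H$ imitates $(H_k)$ in $L^1$.
\item[(ii)] If all the copulas lie in a set $\Kc$ that satisfies Assumption~\ref{ass:dom}, and $\int\|C_z^k-C_z\|_\infty dz\to0$, then $H$ imitates $(H_k)$ in $L^1$.
\item[(iii)] If $C_z=\Pi$ and $C_z^k\ge(1-\eps_k)\Pi$ as measures for all $z$, with $\eps_k\to0$, then $H$ imitates $(H_k)$ in $L^\infty$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(iv)] Let $\tau_k\to\tau$ uniformly, all these functions being continuous with values in $(-1,1)$. Then there are structures $H$ and $H_k$ (for large $k$), with conditional Kendall's taus $\tau$ and $\tau_k$, such that $H$ imitates $(H_k)$ in $L^\infty$. Their conditional copulas have densities and are continuous in $z$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} We begin with a general observation. Suppose that a structure $H'$ has conditional copula
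\[
C_z'=(1-\lambda(z))\,C_z\circ g(\cdot|z)+\lambda(z)R_z,
\]
for some probability kernel $R_z$ and some measurable $\lambda$ with values in $[0,1]$. Replace $R_z$ by
\[
\sum_{i,i'}R_z(I_i\times I_{i'})\ C_z\circ(m\one_{I_i},m\one_{I_{i'}}).
\]
This only moves mass within squares of side $1/m$, so the resulting laws converge weakly to $H'$ as $m\to\infty$. By Lemma~\ref{lem:mix} and P\'olya's theorem,
\begin{equation}
H'\in[\{H\}]_{1,\eta}\qquad\text{for every }\eta>\int\big(|g-1|+4\lambda\big)\,dz .
\label{eq:collapse}
\end{equation}

(i) Use~\eqref{eq:collapse} with $g=1$ and $\lambda(z)=\one\{C_z^k\ne C_z\}$.

(ii) Fix $\eta\in(0,1)$. Since $\Kc$ is separable, it is covered by countably many open sets $V_l$ as in Assumption~\ref{ass:dom}, with associated pairs $g^l$. Taking marginals in that assumption gives $(1-\eta)g_j^l\le1$. Hence $\int|g^l_j-1|=2\int(g_j^l-1)_+\le2\eta$.

If $C_z$ and $C_z^k$ lie in a common $V_l$, take the first such $l$ and set $g(\cdot|z)=g^l$ and $\lambda(z)=\eta$. Otherwise set $g(\cdot|z)=1$ and $\lambda(z)=1$. The measure of the second set of $z$ tends to zero, because $C^k_z\to C_z$ in measure and the $V_l$ are open. By~\eqref{eq:collapse}, $H_k\in[\{H\}]_{1,9\eta}$ for large $k$.

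(iii) Fix $\eta\in(0,1)$. For large $k$, we can write $C_z^k=(1-\eta^2)\Pi+\eta^2R_z$, where $R_z$ is a copula. Mix the product densities
\[
\big(1-\eta+\eta m\one_{I_i}(u)\big)\big(1-\eta+\eta m\one_{I_{i'}}(v)\big)
\]
with the weights $R_z(I_i\times I_{i'})$. As $R_z$ has uniform marginals, the mixture is $(1-\eta^2)\Pi+\eta^2R_{z,m}$, where $R_{z,m}$ is the checkerboard approximation of $R_z$. Each product has copula $\Pi$, and its margins are within $4\eta$ of the uniform ones. Apply Lemma~\ref{lem:mix} and let $m\to\infty$. This gives $H_k\in[\{H\}]_{\infty,4\eta}$.

(iv) Choose $m\ge2$ such that $t_m:=1-1/m>\|\tau\|_\infty$. Let $c^+:=m\sum_i\one_{I_i\times I_i}$ and $c^-(u,v):=c^+(u,1-v)$. We extend $B$ bilinearly to signed densities. Then $B(c^\pm,c^\pm)=\pm t_m$. The reflection $v\mapsto1-v$ exchanges $c^+$ and $c^-$ and changes the sign of the symmetric form $B$, so $B(c^+,c^-)=0$. Let $H$ have the copula density
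\[
c_z:=\lambda(z)c^++(1-\lambda(z))c^-,\qquad\lambda:=\tfrac12(1+\tau/t_m).
\]
Its Kendall's tau is $t_m(2\lambda-1)=\tau$, and $\lambda$ is bounded away from zero.

Let $\beta$ equal $1$ on the left half of $I_1$, $-1$ on its right half, and $0$ elsewhere. For $|s|,|t|\le1$, the cdfs of $1+s\beta$ and $1+t\beta$ map each $I_i$ onto itself. Since $c_z$ is constant on the squares $I_i\times I_{i'}$, the law $C_z\circ(1+s\beta,1+t\beta)$ has density
\[
c_z(u,v)\,(1+s\beta(u))\,(1+t\beta(v)).
\]
The equal mixture of the choices $(s,t)$ and $(-s,-t)$ is the copula density
\[
c_z':=c_z+st\,m\lambda(z)\,\beta\otimes\beta .
\]

We now compute its Kendall's tau. By antisymmetry of $\sgn$, $B(\beta\otimes\beta,\beta\otimes\beta)=0$. The function $G(u):=\int_0^u\beta$ is supported on $I_1$ and has integral $1/(4m^2)$. It also satisfies $\int\sgn(u-u')\beta(u')\,du'=2G(u)$. Therefore
\[
B(c_z,\beta\otimes\beta)=4m\lambda(z)\Big(\int G\Big)^2=\frac{\lambda(z)}{4m^3},\qquad
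B(c_z',c_z')=\tau(z)+\frac{st\,\lambda(z)^2}{2m^2}.
\]
Choose $s=s(z)$ and $t=t(z)$ with $s=|t|$ and $st=2m^2(\tau_k-\tau)/\lambda^2$. They tend to zero uniformly as $k\to\infty$. For large $k$, this defines a structure $H_k$ with conditional Kendall's tau $\tau_k$, and its copula is continuous in $z$. Lemma~\ref{lem:mix} shows that $H$ imitates $(H_k)$ in $L^\infty$. \hfill$\Box$

\subsection{Proofs of Proposition~\ref{prop:kernel} and Theorems~\ref{thm:tau} and~\ref{thm:family}}
\label{app:tau}

\emph{Proposition~\ref{prop:kernel}.} Put $e_n(z):=D(\hat P_z,P_z)$. By~\eqref{eq:lipB}, $|\hat\tau-\tau|\le8e_n$. The set $\{\hat F_{j,z}\le u_j\}$ lies between the two intervals $\{F_j(\cdot|z)\le u_j\pm e_n(z)\}$, so $\|\hat C_z-C_z\|_\infty\le3e_n(z)$. It thus suffices to control $e_n$.

The window $W(z):=\{z'\in\Zc:\ |z'-z|_\infty\le h\}$ has probability at least $f_{\min}h^p$. By~\eqref{eq:VC},~\eqref{eq:cond} and the condition on $h$, almost surely every window is eventually nonempty and $\sup_zD(\hat P_z,P_{W(z)})\to0$.

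Apply Lebesgue's differentiation theorem to the conditional probabilities of the rational boxes. It shows that $P_{W(z)}\to P_z$ weakly for almost every $z$. By P\'olya's theorem and dominated convergence, $\int D(P_{W(z)},P_z)\,dz\to0$. If the margins and the copula are continuous in $z$, the map $z\mapsto P_z$ is uniformly continuous for $D$, and then $\sup_zD(P_{W(z)},P_z)\to0$. \hfill$\Box$

\medskip

\noindent\emph{Sufficiency in both theorems.} The function $\tilde\tau$ can be chosen measurably in a countable dense subset of $\Tc$. We have $\|\tilde\tau-\tau\|_q\le2\|\hat\tau-\tau\|_q+1/n$, which tends to zero almost surely. If $\Psi$ is continuous, then $\Psi(\tilde\tau)\to\Psi(\tau)$. The same argument applies to $\hat C$ and $\Fc$.

\medskip

\noindent\emph{Necessity in Theorem~\ref{thm:family}.} By Theorem~\ref{thm:main}, an estimable feature satisfies $(B_1)$. Lemma~\ref{lem:imit}(ii) and~\eqref{eq:cont} show that it is continuous.

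\medskip

\noindent\emph{Necessity in Theorem~\ref{thm:tau}.} Let $\tau_k\to\tau$ in $\Tc$ for the $L^q$ norm. If $q=\infty$, take the structures of Lemma~\ref{lem:imit}(iv). If $q=1$, take the Gaussian copulas with correlations $\sin(\pi\tau_k/2)$ and $\sin(\pi\tau/2)$. They have the required Kendall's taus and converge in measure, so Lemma~\ref{lem:imit}(ii) applies. In both cases, Theorem~\ref{thm:main} and~\eqref{eq:cont} give $\Psi(\tau_k)\to\Psi(\tau)$. The argument only uses the submodel made of these structures, which proves the last assertions of the theorem. \hfill$\Box$

\subsection{Verification of Assumption~\ref{ass:dom}}
\label{app:families}

In each parametric family, the copula is continuous in the parameter, and its value at $(1/2,1/2)$ is strictly increasing. Neighbourhoods of a copula thus correspond to neighbourhoods of its parameter.

\emph{Equicontinuous densities.} By the Arzel\`a--Ascoli theorem, convergence of the copulas implies uniform convergence of their densities. The densities are bounded away from zero, so their ratios tend to $1$ uniformly, and $g=1$ works. This also covers the Frank family, locally in the parameter.

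\emph{Student copulas.} Let $\Sigma'$ and $\Sigma''$ be the two correlation matrices. On the Student scale, the ratio of the densities is
\[
\Big(\frac{\det\Sigma''}{\det\Sigma'}\Big)^{1/2}\Big(\frac{\nu+x^\top\Sigma''^{-1}x}{\nu+x^\top\Sigma'^{-1}x}\Big)^{(\nu+2)/2}.
\]
It tends to $1$ uniformly in $x$ when both matrices tend to the same nonsingular limit. Again $g=1$ works.

\emph{Gaussian copulas.} Choose $\sigma^2\in(1-\eta,1)$, and let $g$ correspond to $\mathcal N(0,\sigma^2)$ margins on the normal scale. We compare $\mathcal N(0,\sigma^2\Sigma')$ with $\mathcal N(0,\Sigma'')$. In a small neighbourhood, $\sigma^2\Sigma'\le\Sigma''$. The ratio of the densities is then at most $\sigma^{-2}(\det\Sigma''/\det\Sigma')^{1/2}$. This is less than $(1-\eta)^{-1}$ if the neighbourhood is small enough.

\emph{Clayton copulas.} By symmetry, suppose that $s:=-\log u\ge t:=-\log v$. Then
\[
\log c_\theta(u,v)=\log(1+\theta)+t-\theta(s-t)-(2+1/\theta)\,\ell_\theta,\qquad
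\ell_\theta:=\log\big(1+e^{-\theta(s-t)}-e^{-\theta s}\big).
\]
The function $\ell_\theta$ lies in $[0,\log2]$ and is continuous in $\theta>0$, uniformly in $(s,t)$. Take $g_j(u)=\kappa u^{\kappa-1}$ with $\kappa>1$. For parameters $\theta'$ and $\theta''$, the logarithm of the ratio of the densities is
\[
-(\kappa-1)s-(\kappa\theta'-\theta'')(s-t)+o(1),
\]
where the last term tends to zero uniformly as $\kappa\to1$ and $\theta',\theta''\to\theta$. Choose $\kappa$ close to $1$, and then a small neighbourhood on which $\kappa\theta'\ge\theta''$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:curved}}
\label{app:curved}

At $(a,a)$, the gradient of $C^\theta$ is $(a,a)$. Its Hessian has off-diagonal entries $1$ and diagonal entries $\theta\phi(a)\phi''(a)<-1$, so it is negative definite. Similarly, at $(b,b)$ the gradient is $(b,b)$ and the Hessian is positive definite. By compactness, there is $\eta_0>0$ such that every $C^\theta$ is concave on the square of half-width $\eta_0$ around $(a,a)$, and convex on the one around $(b,b)$.

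Let $P_k:=P_{H_k,g_k}\to H'$, with $H_k,H'\in\Hc$ and $\|g_k-1\|_\infty\le\eta_0$. Write $\mu_k,\mu'$ for the laws of $Z$, and $\theta_k,\theta'$ for the parameter functions. The conditional cdfs of $g_k$ are within $\eta_0$ of the identity. For a box $W\subset\Zc$, the tangent plane inequality at $(a,a)$ therefore gives
\[
P_k(W\times[0,a]^2)\le a^2\mu_k(W)+\phi(a)^2\int_W\theta_k\,d\mu_k+a\sum_{j=1}^2\big(P_k(Z\in W,\,X_j\le a)-a\mu_k(W)\big).
\]
The last sum tends to zero, and $\mu_k(W)\to\mu'(W)$. The left-hand side tends to $a^2\mu'(W)+\phi(a)^2\int_W\theta'd\mu'$. Hence
\[
\int_W\theta'\,d\mu'\le\liminf_k\int_W\theta_k\,d\mu_k .
\]
The same argument at $(b,b)$ gives the reverse inequality with the upper limit. Thus $\int_W\theta_kd\mu_k\to\int_W\theta'd\mu'$. Since
\[
H_k(W\times[0,u]\times[0,v])=uv\,\mu_k(W)+\phi(u)\phi(v)\int_W\theta_k\,d\mu_k,
\]
we conclude that $H_k\to H'$.

We have shown that $\Hc\cap[A]_{\infty,\eta_0}=\Hc\cap[A]_{\infty,0}$ for every $A\subset\Hc$. So $(B_0)$ and $(B_\infty)$ are equivalent, and Theorem~\ref{thm:main} applies. \hfill$\Box$

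\subsection{Proofs of the corollaries}
\label{app:cor}

\emph{Corollary~\ref{cor:SA}.} The simplifying assumption says that $Z$ and $(U_1,U_2)$ are independent. This defines a closed set $A$ of structures. Its indicator is the pointwise limit of the continuous maps $(1-kD(\cdot,A))_+$, so it satisfies $(B_0)$. Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:curved} give the positive statements.

The negative statements follow from Proposition~\ref{prop:power}, once we exhibit a simplified structure that imitates non-simplified ones. For $q=1$, take a constant copula, and replace it by another one on $\{z_1\le1/k\}$. Lemma~\ref{lem:imit}(i) applies. For $q=\infty$, take $C_z=\Pi$, and let $C_z^k$ be the Frank copula with parameter $z_1/k$. Its density tends to $1$ uniformly, so Lemma~\ref{lem:imit}(iii) applies. \hfill$\Box$

\medskip

\noindent\emph{Corollary~\ref{cor:none}.} Let $\Psi$ be the indicator of the property, and take two conditional copulas $C^0$ and $C^1$. For $t\in[0,1]$, let $C^t_z$ equal $C_z^1$ if $z_1\le t$, and $C_z^0$ otherwise. By Theorem~\ref{thm:main}, Lemma~\ref{lem:imit}(i) and~\eqref{eq:cont}, the map $t\mapsto\Psi(C^t)$ is continuous. It takes its values in $\{0,1\}$, so it is constant. \hfill$\Box$

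\medskip

\noindent\emph{Corollary~\ref{cor:point}.} For $q=\infty$, use Proposition~\ref{prop:kernel}. For bounded $\Omega$, let $\Psi_k(H)$ be Kendall's tau of the law of $(U_1,U_2)$ given $|Z-z_0|_\infty\le1/k$. This map is $D$-continuous, by~\eqref{eq:lipB}. It converges to $\tau(z_0)$ because $z\mapsto C_z$ is continuous. Hence $(B_0)$ holds.

For unbounded $\Omega$ and $q=1$, consider the polynomials $\tau_k(z):=\frac12(1-|z-z_0|_2^2/p)^k$. They tend to zero in $L^1$, whereas $\tau_k(z_0)=1/2$ and $\sup\tau_k-\inf\tau_k\to1/2$. Neither feature is continuous, and Theorem~\ref{thm:tau} applies. \hfill$\Box$

\medskip

\noindent\emph{Corollary~\ref{cor:CI}.} Suppose that $\Omega$ is bounded, and let $Q_n$ be the law of the last two coordinates under the measure $H_n$ of~\eqref{eq:rate}. By~\eqref{eq:lipB}, the interval $B(Q_n,Q_n)\pm8r_n$ contains $\tau$ for large $n$, almost surely.

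Suppose that $\Omega$ is unbounded and that intervals $J_n$ as in (a) exist. Put $\psi_n:=\one\{0\notin J_n\}$. Let $H$ have copula $\Pi$, and let $H_k$ have the Frank copula with parameter $1/k$, whose Kendall's tau is not zero. For all margins $f\in\Mc_q(\Omega)$, the coverage and the vanishing length give
\[
\limsup_nP^n_{H,f}\,\psi_n\le\alpha,\qquad\liminf_nP^n_{H_k,f}\,\psi_n\ge1-\alpha .
\]
By Lemma~\ref{lem:imit}(iii), $H$ imitates $(H_k)$ in $L^\infty$, and hence also in $L^1$. Proposition~\ref{prop:power} then yields $1-\alpha\le\alpha$, a contradiction. \hfill$\Box$

\end{document}
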